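# The limits of loop-shaping for reset control systems

Claude

*Autonomous unpublished manuscript*

### An exact test for achievable higher-order sinusoidal-input describing functions

## Abstract

Reset controllers are used because their describing function escapes Bode's relations. We determine which limit takes the place of those relations. The setting is a single-input single-output linear plant with a known rational model, driven by a sinusoid in a compact frequency band. Infinitesimal signals superimposed on the sinusoid must meet a mixed-sensitivity specification with a prescribed decay rate, assumed feasible for linear control.

First, a smooth family of odd closed-loop higher-order sinusoidal-input describing functions (HOSIDFs) can be produced by some causal nonlinear controller meeting the specification if and only if an explicit $3\times3$ matrix is positive definite at every frequency and phase. Second, reset control reaches this limit. Every family that passes the test is approximated arbitrarily well, with the specification retained, by a finite bank of prefiltered zero-crossing reset controllers in an observer-based loop. The size of the bank is not bounded.

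Without higher harmonics, the test says that the response must be tangent, at each frequency, to that of some linear design meeting the specification. We also find the optimal weak-signal gain of an ideal constant-gain phase-lead element, and show that admitting harmonics reduces it by a factor that is unbounded as the decay rate grows.

## 1. Introduction

Linear loop-shaping is the standard design method in precision motion control, partly because its limits are known. Bode's gain–phase relation and sensitivity integral [2] rule out many responses before any controller is tuned. For weighted specifications, $H_\infty$ theory [3, 4] decides feasibility exactly.

Reset control, introduced by Clegg [5], has a describing function (DF) [6] that is not bound by Bode's relations. The constant-in-gain lead-in-phase (CgLp) element [7] uses this freedom, at the cost of higher harmonics. Saikumar, Heinen and HosseinNia [1] computed the HOSIDFs [8] of reset controllers and used them to estimate closed-loop sensitivities. In their model a dominant sinusoid determines the resets, and weaker signals pass through the base-linear loop. They close by asking for architectures that provide a required DF with suppressed HOSIDFs.

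Later work gives exact periodic responses [9], an impulsive description of resets [10], and filters that shape the harmonics [11, 12]. Frequency responses and certified gain plots are also available for other nonlinear systems [13, 14]. These methods analyse or tune a given architecture. They do not say which responses are achievable at all, or whether reset is as capable as other nonlinearities.

Such a question needs a specification on something besides the sinusoid, since a controller can identify an unknown frequency and then cancel it [15]. We keep the setting of [1], a dominant sinusoid plus weak signals, and impose a mixed-sensitivity bound with a decay rate on the weak signals. Nonlinear control cannot improve the optimal value of such a bound [16]. The issue is what it can do for the sinusoid while meeting the bound.

We make two contributions, for nominal rational plants and smooth odd-harmonic responses on a compact band. First, we give a necessary and sufficient test for achievability by any causal controller. A weak signal can imitate a change in the amplitude, phase or frequency of the sinusoid, and these three signals turn out to be the only obstruction. Second, we show that banks of ordinary reset controllers approximate every achievable response together with its linearization.

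The algebra of the test is that of time-varying Nevanlinna–Pick interpolation [17], and of $H_\infty$ control with regulation constraints at known frequencies [18]. That steady states constrain linearizations is familiar from incremental-input describing functions [19] and gain scheduling [20]. To our knowledge, the resulting characterization of HOSIDFs and its attainment by reset control are new.

Section 2 contains the preliminaries. Section 3 presents the test, and Section 4 the realization with reset controllers. Section 5 draws consequences for sensitivity functions, Section 6 for the CgLp element and tuning, and Section 7 concludes.

## 2. Preliminaries on reset control

We fix a decay rate $\sigma>0$ and a band $\Omega=[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$. Signals are defined on $\mathbb R$ and measured by
$$\|f\|_T^2=\int_{-\infty}^Te^{2\sigma t}|f(t)|^2\,dt,\qquad T\le\infty .$$
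A proper real rational function $G$ is *$\sigma$-stable* if its poles lie in $\operatorname{Re}s<-\sigma$. Its gain in these norms is $\|G\|=\sup_{\operatorname{Re}s=-\sigma}|G(s)|$. The letter $C$ denotes constants.

### 2.1. Reset controllers and reset banks

A zero-crossing reset controller $\mathcal R$ with input $y$ is
$$\dot x_R=A_Rx_R+B_Ry\quad(y\ne0),\qquad x_R^+=A_\rho x_R\quad(y=0),\qquad u_R=C_Rx_R. \tag{1}$$
We only use full reset, $A_\rho=\operatorname{diag}(0,I)$. A resetting state is then zero when $y=0$, and otherwise flows from the latest zero of $y$.

A *prefilter* is a real rational $F$ of relative degree at least two, with all poles and zeros in $\operatorname{Re}s<-2\sigma$. A *reset bank* is a finite parallel connection
$$q=\sum_i\mathcal R_iF_iv \tag{2}$$
of prefilters followed by controllers (1).

### 2.2. Closed loop and specification

Let $\mathcal P$ be a strictly proper rational plant, and let $e=r-n-\mathcal P(u+d)$. Write $\mathcal P=N/M$ and $MY+NX=1$, with all four factors $\sigma$-stable and $N,X$ strictly proper. Define
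$$v=Me+Nu=M(r-n)-Nd,\qquad q=Yu-Xe. \tag{3}$$
Then $e=Yv-Nq$ and $u=Xv+Mq$.

All exogenous signals act through $v$, and any controller determines a map $v\mapsto q$. Conversely, such a map is implemented in the observer-based Youla structure [21]. There the linear part is internally $\sigma$-stable, and the innovation equals $v$ up to a decaying transient that does not depend on $q$. For a $\sigma$-stable plant one can take $M=Y=1$ and $X=0$.

Let the weights $W_1,W_2$ and their inverses be $\sigma$-stable. The performance output $z=(W_1e,W_2u)$ has the form $z=T_1v+T_2q$, with a realization
$$\dot x=Ax+B_1v+B_2q,\qquad z=C_zx+D_1v+D_2q, \tag{4}$$
in which $A+\sigma I$ is Hurwitz. We only use that $T_1,T_2$ are $\sigma$-stable, that $D_1^\top D_2=0$, and that $T_2$ has a $\sigma$-stable left inverse. Here that inverse is $(-X/W_1,\ Y/W_2)$.

***Assumption 1:*** Some $\sigma$-stable $Q_{\rm lin}$ satisfies $\|T_1+T_2Q_{\rm lin}\|<1$.

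We call any such $Q_{\rm lin}$ a *linear design*. The following is the full-information $H_\infty$ theorem [3], [4, Ch. 3], applied with $A+\sigma I$ in place of $A$.

**Lemma 2.1.** *Under Assumption 1, $|D_1|<1$. Put $\kappa_v=(1-|D_1|^2)^{1/2}$ and $\kappa_q=|D_2|$. There is a unique symmetric $\Pi$ such that, with*
$$L_v=\kappa_v^{-2}(B_1^\top\Pi+D_1^\top C_z),\qquad L_q=-\kappa_q^{-2}(B_2^\top\Pi+D_2^\top C_z),$$
*the matrix $A+\sigma I+B_1L_v+B_2L_q$ is Hurwitz and all trajectories of (4) satisfy*
$$\Big(\frac d{dt}+2\sigma\Big)x^\top\Pi x+|z|^2-v^2=\kappa_q^2(q-L_qx)^2-\kappa_v^2(v-L_vx)^2. \tag{5}$$
*Moreover $\Pi\succeq0$.*

Identity (5) is an algebraic Riccati equation for $\Pi$. As its stabilizing solution, $\Pi$ depends continuously on the data and on $\sigma$, by the implicit function theorem.

### 2.3. Closed-loop HOSIDFs

A *waveform* is a $C^1$ function on $\Omega\times\mathbb R$ that changes sign under $\theta\mapsto\theta+\pi$. Thus
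$$Q(\omega,\theta)=\sum_{n\ \rm odd}\operatorname{Im}\big(Q_n(\omega)e^{jn\theta}\big). \tag{6}$$
The input waveform is $V=\sin\theta$. If $q$ has waveform $Q$, the periodic solution of (4) gives waveforms $\Xi$ for $x$ and $Z$ for $z$. The harmonics of $Z$ are
$$Z_n=\big(W_1(jn\omega)E_n,\ W_2(jn\omega)U_n\big),$$
where $E_n,U_n$ are the HOSIDFs of $e,u$. When $M=1$, these are the sensitivity and control sensitivity functions $S_n,CS_n$ of [1]. By (3), prescribing $e$ and $u$ is the same as prescribing $Q$.

Differentiating $aQ(\omega,\omega t+\theta)$ with respect to $(a,\theta,\omega)$ at $a=1$ gives the *tangent row*
$$\partial Q(t)=\big[\,Q,\ \ \partial_\theta Q,\ \ \partial_\omega Q+t\,\partial_\theta Q\,\big](\omega,\omega t+\theta). \tag{7}$$
Its dependence on $(\omega,\theta)$ is suppressed. For each $p\in\mathbb R^3$, the signals $\partial Vp$, $\partial Qp$, $\partial\Xi p$, $\partial Zp$ form a trajectory of (4).

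### 2.4. Weak signals and the problem of superposition

Consider inputs $v=a\sin(\omega t+\theta)+w_0(t)$ with $a>0$, $\omega\in\Omega$ and $w_0\in C_c^\infty(\mathbb R)$. A *loop with waveform $Q$* is any causal map from these inputs to locally square-integrable $q$ such that $q=aQ(\omega,\omega t+\theta)$ when $w_0=0$. No continuity or state-space structure is assumed.

A *probe* adds a weak signal to the sinusoid and may slightly detune it:
$$v_\varepsilon=(1+\varepsilon p_1)\sin\big((\omega+\varepsilon p_3)t+\theta+\varepsilon p_2\big)+\varepsilon w_0. \tag{8}$$
We require $\omega+\varepsilon p_3\in\Omega$ for small $\varepsilon>0$. The direction of the probe is $w=\partial Vp+w_0$.

The *weak-signal gain* of a loop is the least $\gamma$ such that
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\|z_\varepsilon-z_0\|_T\le\gamma\|w\|_T \tag{9}$$
for all probes and all finite $T$. For a linear loop this is $\|T_1+T_2Q_{\rm lin}\|$. In general, (9) bounds both the amplification of weak signals and their settling, at rate $\sigma$. We call a waveform *achievable* if some loop with that waveform has weak-signal gain below one.

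The approximation in [1] passes $w$ through the base-linear loop. This can be exact only if the sinusoid itself has the base-linear response, because the probe with $p=(1,0,0)^\top$ and $w_0=0$ has direction $v_0$ and first-order response $q_0$. Weak signals therefore cannot be specified independently of the HOSIDFs. The next section finds the exact relation.

## 3. Achievable HOSIDFs

### 3.1. The test

For a waveform $Q$, define the $3\times3$ matrix
$$\Lambda(\omega,\theta)=\int_{-\infty}^0e^{2\sigma t}\big(\partial V^\top\partial V-\partial Z^\top\partial Z\big)\,dt-\partial\Xi(0)^\top\Pi\,\partial\Xi(0). \tag{10}$$
It depends only on the HOSIDFs and their first derivatives at $\omega$, and continuously on $Q$ in the $C^1$ norm.

**Theorem 3.1.** *Under Assumption 1, the following are equivalent for a $C^\infty$ waveform $Q$.*

*(a) $Q$ is achievable.*

*(b) $\Lambda(\omega,\theta)\succ0$ for all $\omega\in\Omega$ and all $\theta$.*

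*(c) There is $\gamma<1$ such that, for every $\delta>0$, some reset bank has weak-signal gain at most $\gamma$ and a waveform within $\delta$ of $Q$ in the $C^1$ norm.*

*The banks in (c) can be chosen so that, for every sinusoidal $v$ with frequency in $\Omega$, the signals $e,u$ converge to their periodic response from every initial state. In that response each $\mathcal R_i$ has a purely sinusoidal input and resets twice per period.*

The last statement gives these banks, for sinusoidal inputs, the properties that are assumed in [1]. The proof is completed in Section 4.3.

### 3.2. Necessity

**Lemma 3.2.** *If a loop with waveform $Q$ has weak-signal gain $\gamma<1$, then*
$$p^\top\Lambda p\ge(1-\gamma^2)\|\partial Vp\|_0^2\qquad\text{for all }\omega,\theta,p.$$

*Proof:* Replacing $p$ by $-p$ if necessary, we may assume that $p$ is allowed in (8). Let $(\bar v,\bar q)=(\partial Vp,\partial Qp)$ for $t\le0$, and put $x_0=\partial\Xi(0)p$. For $t>0$, continue this trajectory with $\bar v=L_v\bar x$ and $\bar q=L_q\bar x$. By Lemma 2.1, $\|\bar v\|_\infty$ and $\|\bar q\|_\infty$ are finite.

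For each integer $m$, choose $w_0\in C_c^\infty(0,m)$ with $\|\partial Vp+w_0-\bar v\|_m\le1/m$. On $t\le0$ the response to this probe is a steady state. For small enough $\varepsilon$, the difference quotients $v_m,q_m,z_m$ therefore satisfy
$$\|v_m-\bar v\|_m\le2/m,\qquad\|q_m-\bar q\|_0\le1/m,\qquad\|z_m\|_m\le\gamma\|\bar v\|_\infty+2/m .$$
Left invertibility of $T_2$ bounds $\|q_m\|_m$. Extend $q_m$ by zero after time $m$ and take a weak limit point $\hat q$. Then $\hat q=\bar q$ on $t\le0$. By causality and weak lower semicontinuity, $\hat z=T_1\bar v+T_2\hat q$ satisfies $\|\hat z\|_\infty\le\gamma\|\bar v\|_\infty$.

With $x(0)=x_0$ and $v=\bar v$ fixed, consider the convex quadratic functional
$$\mathcal J(q)=\int_0^\infty e^{2\sigma t}(|z|^2-\bar v^2)\,dt .$$
Both squares on the right of (5) vanish at $q=\bar q$. Integrating (5) gives
$$\mathcal J(q)=x_0^\top\Pi x_0+O(\|q-\bar q\|_\infty^2).$$
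So $\bar q$ is a stationary point, hence a minimizer, and $\mathcal J(\hat q)\ge x_0^\top\Pi x_0$. It follows that
$$p^\top\Lambda p=\|\bar v\|_0^2-\|\hat z\|_0^2-x_0^\top\Pi x_0\ge\|\bar v\|_\infty^2-\|\hat z\|_\infty^2\ge(1-\gamma^2)\|\partial Vp\|_0^2 .\qquad\blacksquare$$

### 3.3. Design of the weak-signal response

A *kernel* is a continuous function $k(\omega,\theta,\xi)$ of frequency, phase and lag $\xi\ge0$. It is required to be $\pi$-periodic in $\theta$ and to have finite norm
$$\|k\|_*=\int_0^\infty e^{\sigma\xi}\sup_{\omega,\theta}|k(\omega,\theta,\xi)|\,d\xi .$$
It acts on signals by
$$(k*w)(t)=\int_0^\infty k(\omega,\omega t+\theta,\xi)\,w(t-\xi)\,d\xi .$$
Young's inequality gives $\|k*w\|_T\le\|k\|_*\|w\|_T$. A loop *has kernel $k$* if $(q_\varepsilon-q_0)/\varepsilon\to k*w$ in every $\|\cdot\|_T$ with $T$ finite, for every probe.

We call $k$ *compatible* with $Q$ if, for all $\omega,\theta$,
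$$\langle k,\partial V\rangle:=\int_0^\infty k(\omega,\theta,\xi)\,\partial V(-\xi)\,d\xi=\partial Q(0). \tag{11}$$

Let $J$ be the nilpotent matrix with $e^{Jt}p=(p_1,\,p_2+tp_3,\,p_3)^\top$. By (7), a tangent row at phase $\theta$ and time $t$ equals the row at phase $\omega t+\theta$ and time $0$, multiplied on the right by $e^{Jt}$. Hence (11) is equivalent to $k*\partial V=\partial Q$.

**Lemma 3.3.** *If (b) holds, there are $\gamma_0<1$ and a kernel $k$ compatible with $Q$ such that*
$$\|T_1w+T_2(k*w)\|_T\le\gamma_0\|w\|_T$$
*for all $\omega,\theta$, all finite $T$ and all continuous $w$ of polynomial growth.*

*Proof:* By continuity and compactness, Assumption 1 and (b) survive when $z$ is replaced by $z/\gamma_0$ for some $\gamma_0<1$. It therefore suffices to obtain the bound with constant one.

Define the rows
$$\alpha=\kappa_v\big(\partial V(0)-L_v\partial\Xi(0)\big),\qquad\beta=\kappa_q\big(\partial Q(0)-L_q\partial\Xi(0)\big).$$
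Integrating (5) along the tangent trajectories gives
$$\Lambda(\omega,\theta)=\int_{-\infty}^0e^{2\sigma t}e^{J^\top t}(\alpha^\top\alpha-\beta^\top\beta)(\omega,\omega t+\theta)\,e^{Jt}\,dt .$$
From now on, evaluate $\alpha,\beta,\Lambda$ at $(\omega,\omega t+\theta)$. Then
$$\dot\Lambda+2\sigma\Lambda+J^\top\Lambda+\Lambda J=\alpha^\top\alpha-\beta^\top\beta. \tag{12}$$
Take (4) with input $v=w$, and add the periodic filter
$$\nu=\kappa_v(w-L_vx)-\alpha\eta,\qquad\dot\eta=J\eta+\Lambda^{-1}\alpha^\top\nu,\qquad q=L_qx+\beta\eta/\kappa_q. \tag{13}$$
For $\mathcal V=x^\top\Pi x+\eta^\top\Lambda\eta$, equations (5) and (12) give
$$\dot{\mathcal V}+2\sigma\mathcal V=w^2-|z|^2-\nu^2. \tag{14}$$

To prove stability, let $w=0$ on $t\ge0$. By (14), $e^{\sigma t}\eta$ is bounded, and $e^{\sigma t}z$ and $e^{\sigma t}\nu$ are in $L^2(0,\infty)$. Left invertibility of $T_2$ puts $e^{\sigma t}q$, and hence $e^{\sigma t}x$, in $L^2$.

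The function $e^{\sigma t}\eta$ is a bounded solution of a linear equation with matrix $J+\sigma I$ and $L^2$ forcing. All eigenvalues of this matrix have positive real part. The bounded solution is therefore the anticausal convolution, which lies in $L^2$.

By Floquet theory, all solutions decay at a rate greater than $\sigma$. The rate is uniform on $\Omega$ by compactness. So the impulse response $k$ from $w$ to $q$ has $\|k\|_*<\infty$. It is $\pi$-periodic in $\theta$, because the shift $\theta\mapsto\theta+\pi$ only reverses the signs of $\alpha$, $\beta$ and $\eta$.

Integrating (14) from $-\infty$ proves the gain bound. Finally, for $w=\partial Vp$, the functions $x=\partial\Xi p$ and $\eta=e^{Jt}p$ solve the system with $\nu=0$ and $q=\partial Qp$. This is the unique solution of polynomial growth, so $k*\partial V=\partial Q$. $\blacksquare$

## 4. Realization with reset controllers

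It remains to build loops whose kernels approximate a given compatible kernel. Approximating the waveform alone would not control the weak-signal gain. Our construction lets the shifts of the reset instants carry the weak signal.

### 4.1. Branches

A *weight* is a $C^2$ function $K(\tau,h,\xi)$ on $\mathbb R^3$ that vanishes outside the positive octant. We require $K$ and its first two derivatives to be bounded by $Ce^{-2\sigma(\tau+h+\xi)}$, and put
$$\|K\|_1=\sup e^{2\sigma(\tau+h+\xi)}(|K|+|\nabla K|).$$
A prefilter $F$ and a weight $K$ define the *branch*
$$q(t)=\sum_{(t',t'')}\int_0^\infty K(t-t'',\,t''-t',\,\xi)\,v(t'-\xi)\,d\xi. \tag{15}$$
The sum runs over the bounded components $(t',t'')$ of the open set where $Fv\ne0$. It converges for bounded $v$, since $|K|\le Ch\,e^{-2\sigma(\tau+h+\xi)}$. A branch is causal, time-invariant, homogeneous and odd.

Let $f$ be the impulse response of $F$, extended by zero to negative arguments. It is continuous.

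**Lemma 4.1.** *A branch is a loop with a waveform $Q^K$ and a compatible kernel $k^K$. Both are linear in $K$, and $\|k^K\|_*\le C_F\|K\|_1$. If $t_i$ are the zeros of $y=F\sin(\omega t+\theta)$ in increasing order and $h=\pi/\omega$, then*
$$k^K(\xi)=\sum_{t_i<0}\Big[K(-t_i,h,\xi+t_{i-1})+c_if(\xi+t_i)+c_i'f(\xi+t_{i-1})\Big] \tag{16}$$
*for some coefficients $c_i,c_i'$ depending on $(\omega,\theta)$.*

*Proof:* At time zero, a term of (15) is
$$\Phi(t',t'';v)=\int K(-t'',t''-t',\xi+t')\,v(-\xi)\,d\xi .$$
This is linear in $v$, is $C^2$ in $(t',t'')$, and vanishes for $t''\ge0$. It and its first two derivatives in $(t',t'')$ are bounded by $Ce^{2\sigma t''}\sup|v|$.

Add $\varepsilon w_0$ to the sinusoid. Both $Fw_0$ and its derivative are bounded by $C\sup|w_0|$. For small $\varepsilon$ the zeros therefore remain simple, no new ones appear, and $t_i$ moves by
$$-\frac{\varepsilon}{\dot y(t_i)}\int f(\xi+t_i)\,w_0(-\xi)\,d\xi+O(\varepsilon^2),$$
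uniformly in $i,\omega,\theta$. Taylor's theorem now gives
$$q(0)=Q^K(\omega,\theta)+\varepsilon\int_0^\infty k^K(\xi)\,w_0(-\xi)\,d\xi+O(\varepsilon^2).$$
Here $Q^K$ is the unperturbed sum, and $k^K$ is given by (16) with
$$c_i=-\partial_{t''}\Phi/\dot y(t_i),\qquad c_i'=-\partial_{t'}\Phi/\dot y(t_{i-1}).$$
The remainder depends on $w_0$ only through $\sup|w_0|$.

The $i$th summand of (16) is continuous, is supported in $\xi\ge-t_i$, and is bounded by $C\|K\|_1e^{-2\sigma\xi}$. Hence $|k^K|\le C\|K\|_1(1+\xi)e^{-2\sigma\xi}$, which proves the norm bound.

The same chain rule applies to each term when the amplitude, phase and frequency are varied, with $\partial Vp$ in place of $w_0$. The differentiated terms are $O((1+|t_i|)e^{2\sigma t_i})$, so their series converges uniformly. Thus $Q^K$ is $C^1$ and (11) holds.

For a general probe, apply the expansion at each time $t$ about the detuned sinusoid. The difference quotient tends pointwise to $\partial Q^Kp+k^K*w_0=k^K*w$ and is bounded by $C(1+|t|)$. Dominated convergence completes the proof. $\blacksquare$

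**Lemma 4.2.** *Let $\lambda>2\sigma$, and let $m$ be at least three and at least the relative degree of $F$. For any polynomial $R$, the branch with weight*
$$K=(\tau h\xi)^mR(\tau,h,\xi)\,e^{-\lambda(\tau+h+\xi)}$$
*equals $\mathcal RF$ for a controller (1) with $A_\rho=\operatorname{diag}(0,I)$ and $A_R+\sigma I$ Hurwitz.*

*Proof:* By parallel connection, it suffices to treat a monomial $\tau^a h^b\xi^c$ with $a,b,c\ge m$. Put $\ell=1/(s+\lambda)$. From its input $y=Fv$, the controller forms
$$g_0=\ell^cF^{-1}y=\ell^cv,\qquad g=\ell g_0,$$
using non-resetting $\sigma$-stable filters. Its resetting states are $\tilde x,x_1,\dots,x_b$, with
$$\dot{\tilde x}=-\lambda\tilde x+g_0,\qquad x_0:=g-\tilde x,\qquad\dot x_i=-\lambda x_i+x_{i-1}.$$
On an interval $(t',t'')$ between resets,
$$x_i(t)=\frac{(t-t')^i}{i!}\,e^{-\lambda(t-t')}g(t').$$
In the sense of distributions, $x_{b-1}-(d/dt+\lambda)x_b$ is therefore a train of impulses, as in [10]. The impulse at $t''$ has size $h^be^{-\lambda h}g(t')/b!$, where $h=t''-t'$.

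Consequently the output $\ell^{a+1}x_{b-1}-\ell^ax_b$ is the branch with weight $\tau^ah^b\xi^ce^{-\lambda(\tau+h+\xi)}/(a!\,b!\,c!)$. $\blacksquare$

### 4.2. Approximation of compatible kernels

Fix $\xi_0>2\pi/\omega_1$. Let $O_F$ be the set of $(\omega,\theta)$ for which $y=F\sin(\omega t+\theta)$ is nonzero at $t=0$. On $O_F$, let $\tau_F\in(0,\pi/\omega)$ be the time since the latest zero of $y$.

**Lemma 4.3.** *Let $k=c(\omega,\theta)f(\xi-\tau_F)+k^\circ$ be compatible with $Q$. Suppose that $c$ and $k^\circ$ are smooth, are $\pi$-periodic in $\theta$, and vanish outside a closed subset of $O_F$. Suppose also that $k^\circ$ is supported in $\xi\in[\xi_0,\xi_0+1]$. Then $k=k^K$ and $Q=Q^K$ for some $K\in C_c^\infty((0,\infty)^3)$.*

*Proof:* The pair $(\tau,h)=(\tau_F,\pi/\omega)$ gives smooth coordinates on $O_F$ modulo $\pi$. Define
$$K(\tau,h,\xi)=k^\circ(\omega,\theta,\xi+\tau+h).$$
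Since $\tau+h<\xi_0$, this extends to a function in $C_c^\infty((0,\infty)^3)$ supported in $\tau<h$. Outside $O_F$, no term contributes to (15) or (16), and both claims are trivial. On $O_F$, only the latest complete interval contributes.

The term $f(\xi-\tau)$ annihilates the sinusoid, because $y(-\tau)=0$. Thus
$$Q^K=\int k^\circ\sin(\theta-\omega\xi)\,d\xi=\int k\sin(\theta-\omega\xi)\,d\xi=Q .$$
By (16), $k^K-k=d_0f(\xi-\tau)+d_1f(\xi-\tau-h)$ for some $d_0,d_1$. This difference annihilates $\partial V$, since both kernels are compatible with $Q$.

Write $F(j\omega)=|F|e^{j\varphi(\omega)}$. At a zero $t_i$ of $y$,
$$\langle f(\cdot+t_i),\partial V\rangle=\pm|F|\,\big[\,0,\ \ 1,\ \ t_i+\varphi'(\omega)\,\big].$$
These rows are independent for two different zeros. Hence $d_0=d_1=0$. $\blacksquare$

We also need a weighted form of Weierstrass' theorem.

**Lemma 4.4.** *Let $\lambda>2\sigma$ and $m\ge1$. Every $g\in C_c^\infty(0,\infty)$ is a limit of functions $\xi^mR(\xi)e^{-\lambda\xi}$, with $R$ a polynomial, in the norm $\sup_{\xi\ge0}e^{2\sigma\xi}(|g|+|g'|)$.*

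*Proof:* Put $\lambda'=(\lambda-2\sigma)/2$ and $g_1=\xi^{-m}e^{\lambda\xi}g$. Polynomials times $e^{-\lambda'\xi}$ are uniformly dense in $C_0[0,\infty)$ [22]. So we can choose $R$ with $R(0)=0$ and $|R'-g_1'|\le\delta e^{\lambda'\xi}$.

Integration gives $|R-g_1|\le\delta e^{\lambda'\xi}/\lambda'$. Multiplying by $\xi^me^{-\lambda\xi}$ leaves an error of at most $C\delta$ in the stated norm. $\blacksquare$

**Theorem 4.5.** *Let $k$ be compatible with a $C^\infty$ waveform $Q$.*

*(i) Finite sums of branches with waveform exactly $Q$ have kernels arbitrarily close to $k$ in $\|\cdot\|_*$.*

*(ii) Reset banks have kernels arbitrarily close to $k$ in $\|\cdot\|_*$, and their waveforms then converge to $Q$ in $C^1$.*

*Proof:* **Step 1: splitting the kernel.** Choose a smooth nonzero $\rho\ge0$ supported in $[\xi_0,\xi_0+1]$. The entries of $\partial V$ are linearly independent on any interval, so we can define the column
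$$\psi(\xi)=\rho(\xi)\Big(\int\rho(\xi')\,\partial V(-\xi')^\top\partial V(-\xi')\,d\xi'\Big)^{-1}\partial V(-\xi)^\top .$$
It satisfies $\langle\psi,\partial V\rangle=I_3$. The map $\mathsf Pk=k-\langle k,\partial V\rangle\psi$ is a bounded projection onto the kernels compatible with the zero waveform. By (11),
$$k=\partial Q(0)\psi+\mathsf Pk .$$

**Step 2: the waveform.** The sets $O_F$ for $F=(s+\lambda)^{-2}$ and $F=(s+\lambda)^{-3}$, with $\lambda>2\sigma$, cover $\Omega\times\mathbb R$. Take a subordinate smooth partition of unity $\chi_1,\chi_2$ that is $\pi$-periodic in $\theta$. Lemma 4.3 with $c=0$ applies to each $\partial(\chi_iQ)(0)\psi$. So two branches realize the waveform $Q$ with kernel $\partial Q(0)\psi$.

**Step 3: local approximation of the remainder.** Cut $k$ off near $\xi=0$ and $\xi=\infty$, and then apply $\mathsf P$. This approximates $\mathsf Pk$ by a kernel $k_0=\mathsf Pk_0$ supported in $\Delta\le\xi\le1/\Delta$, for some $\Delta>0$.

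Fix $(\omega_0,\theta_0)$ and $\lambda>\max(2\sigma,1/\Delta)$. Each increase of $m$ changes the phase of $F_0=(s+\lambda)^{-m}$ at $\omega_0$ by $\arctan(\omega_0/\lambda)$, which is less than $\min(\omega_0\Delta,\pi)$. Hence, for some $m\ge2$, the point lies in $O_{F_0}$ and $\tau_0=\tau_{F_0}(\omega_0,\theta_0)<\Delta$.

Let $\mathcal C$ be the space of continuous $g$ on $[0,\infty)$ with $g(0)=0$ and $e^{2\sigma\xi}g(\xi)\to0$, normed by $\sup e^{2\sigma\xi}|g|$. The function $k_0(\omega_0,\theta_0,\cdot+\tau_0)$ lies in $\mathcal C$. Its Laplace transform vanishes at $j\omega_0$, because $\langle k_0,\partial V\rangle=0$.

By Lemma 4.4, the functions $\xi^mR(\xi)e^{-\lambda\xi}$ are dense in $\mathcal C$. A dense subspace meets a closed subspace of finite codimension densely. So one such function $g$ is within distance less than $\delta$ of $k_0(\omega_0,\theta_0,\cdot+\tau_0)$ and has a Laplace transform with $G(j\omega_0)=0$.

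The function $G/F_0$ is strictly proper, with poles only at $-\lambda$. Thus $F_1=F_0+\epsilon G$ is a prefilter for small $\epsilon>0$. Moreover $F_1(j\omega_0)=F_0(j\omega_0)$, so $\tau_{F_1}=\tau_0$ at $(\omega_0,\theta_0)$. At that point,
$$\sup_\xi e^{2\sigma\xi}\Big|k_0-\frac{f_1(\xi-\tau_{F_1})-f_0(\xi-\tau_{F_0})}{\epsilon}\Big|<\delta .$$
By continuity, the inequality holds on a neighbourhood contained in $O_{F_0}\cap O_{F_1}$.

**Step 4: assembly.** Finitely many such neighbourhoods cover $\Omega\times(\mathbb R/\pi\mathbb Z)$. A smooth partition of unity gives a finite sum of terms $\chi(\omega,\theta)f(\xi-\tau_F)$ that is within $\delta/\sigma$ of $k_0$ in $\|\cdot\|_*$. Each $\chi$ is smooth and supported in its $O_F$.

Apply $\mathsf P$. The sum remains within $C\delta$ of $k_0$, and each term now satisfies Lemma 4.3 with the zero waveform. Together with Step 2, this proves (i).

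**Step 5: finite-dimensional weights.** Each weight used so far lies in $C_c^\infty((0,\infty)^3)$. It can be approximated in $\|\cdot\|_1$ by finite sums of products of one-variable test functions. By Lemma 4.4, it can then be approximated by weights of the form in Lemma 4.2.

The resulting branches form a reset bank, and Lemma 4.1 bounds the change in the kernel. The waveforms converge in $C^1$ by (11), since $|\langle k,\partial V\rangle|\le C\|k\|_*$. $\blacksquare$

### 4.3. Proof of Theorem 3.1

Lemma 3.2 gives (a)$\Rightarrow$(b). It also gives (c)$\Rightarrow$(b): apply it to the banks and let $\delta\to0$.

Assume (b), and take $k$ and $\gamma_0$ from Lemma 3.3. A loop with kernel $k'$ has weak-signal gain at most $\gamma_0+\|T_2\|\,\|k'-k\|_*$. Theorem 4.5(i) therefore gives (a), and Theorem 4.5(ii) gives (c).

Finally, let $v$ be sinusoidal and the initial state arbitrary. The input of the bank is $v$ plus decaying exponentials, independently of $q$. The input of each $\mathcal R_i$ is thus analytic, so its zeros are isolated, and it converges in $C^1$ to a nonzero sinusoid. Its zeros approach those of that sinusoid.

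In Lemma 4.2, the first reset erases the initial resetting states. After it, the impulse times and sizes approach their periodic values. The output filters are stable and have continuous impulse responses. Hence $q$, and with it $e$ and $u$, converge to the periodic response. $\blacksquare$

## 5. Sensitivity functions

### 5.1. Responses without higher harmonics

When only the first harmonic is present, the test can be stated entirely in terms of linear control.

**Theorem 5.1.** *Under Assumption 1, let $Q=\operatorname{Im}(Q_1(\omega)e^{j\theta})$ with $Q_1$ smooth. Then $Q$ is achievable if and only if, for each $\omega_0\in\Omega$, some linear design has the same value and the same frequency derivative as $Q_1$ at $\omega_0$.*

*Proof:* Suppose such a design exists. At $\omega_0$ it has the same matrix (10) as $Q$, and that matrix is positive definite by Lemma 3.2. So (b) holds.

Conversely, assume (b) and fix $\omega=\omega_0$. For $(c_0,c_1)\in\mathbb C^2$, consider
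$$v=\operatorname{Im}\big[(c_0+jc_1t)e^{j\omega t}\big],\qquad q=\operatorname{Im}\big[\big(Q_1(c_0+jc_1t)+c_1Q_1'\big)e^{j\omega t}\big]. \tag{17}$$
The tangent trajectories at phase $\theta$ are those with $c_0=(p_1+jp_2)e^{j\theta}$ and $c_1=p_3e^{j\theta}$. As $\theta$ varies, they exhaust (17). So (b) at $\omega_0$ says exactly that the form
$$\|v\|_0^2-\|z\|_0^2-x(0)^\top\Pi x(0)$$
is positive definite on this four-dimensional real space.

The space is invariant under time shifts, with a generator $J$ whose eigenvalues are $\pm j\omega$. Repeat the proof of Lemma 3.3 with this $J$. Now $\alpha$, $\beta$ and the $4\times4$ matrix $\Lambda$ are constant, so (13) is time-invariant. It is a linear design that maps each $v$ in (17) to the corresponding $q$. This is the required agreement of value and derivative. $\blacksquare$

Achievable harmonic-free sensitivity curves are thus envelopes of linear ones. The linear design may be different at every frequency, and no integral constraint links them.

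For example, suppose $N(j\omega)\ne0$ on $\Omega$. Zero steady-state error on the whole band is achievable exactly when, for each $\omega\in\Omega$ separately, some linear design gives the transfer function from $v$ to $e$ double zeros at $\pm j\omega$. No single linear controller gives zero error on a band.

### 5.2. Responses with higher harmonics

**Theorem 5.2.** *Under Assumption 1, every achievable $C^\infty$ waveform satisfies*
$$\sum_{n\ \rm odd}\Big(n^2|Z_n(\omega)|^2+4\sigma^2|Z_n'(\omega)|^2\Big)<1\qquad(\omega\in\Omega). \tag{18}$$
*Conversely, suppose that the hypotheses of Section 2.2 hold with $\sigma=0$. Then every $C^\infty$ waveform with $\sum n^2|Z_n|^2<1$ on $\Omega$ is achievable for all sufficiently small $\sigma>0$.*

*Proof:* Take $p=(0,1/(2\sigma),1)^\top$ and put $t_c=t+1/(2\sigma)$. Under the probability density $2\sigma e^{2\sigma t}$ on $t\le0$, the variable $t_c$ has mean zero and variance $1/(4\sigma^2)$. The averages over $\theta$ of $|\partial Vp|^2$ and $|\partial Zp|^2$ are
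$$\tfrac12t_c^2\qquad\text{and}\qquad\tfrac12\sum|Z_n'+jnt_cZ_n|^2 .$$
Averaging $p^\top\Lambda p>0$ and using $\Pi\succeq0$ gives (18).

For the converse, the hypotheses persist for small $\sigma$, and $\Pi$ stays bounded. Evaluate $2\sigma\Lambda$ on $(p_1,p_2,\sigma p_3)^\top$ and substitute $t=\tau/\sigma$. The terms containing $\Pi$ or $\partial_\omega Z$ are $O(\sigma)$.

In the other terms, the rapidly oscillating factors may be replaced by their means, with error $O(\sigma)$, by integration by parts. The products $V\partial_\theta V$ and $Z^\top\partial_\theta Z$ have mean zero. Uniformly in $(\omega,\theta)$, the form therefore tends to
$$\int_{-\infty}^0e^{2\tau}\Big[\big(1-\textstyle\sum|Z_n|^2\big)p_1^2+\big(1-\sum n^2|Z_n|^2\big)(p_2+\tau p_3)^2\Big]d\tau .$$
This is positive definite, so (b) holds for small $\sigma$. $\blacksquare$

## 6. Analysis for loop-shaping

We now apply the test to an element in open loop by taking $T_1=0$ and $T_2=1/\gamma$. There is no state $x$, and achievability means that the weak-signal gain from $v$ to $q$ is below $\gamma$.

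### 6.1. The ideal CgLp element

The ideal CgLp element has unit gain, phase lead $\phi$ and no higher harmonics. Its waveform is $\sin(\theta+\phi)$.

**Theorem 6.1.** *The ideal CgLp waveform is achievable with weak-signal gain below $\gamma$ if and only if, for every $\omega\in\Omega$,*
$$\gamma-\frac1\gamma>\frac{2\mu\,|\sin\phi|}{\sqrt{1-\mu^2}},\qquad\mu=\sqrt c\,\Big(1-c+\sqrt{1-c+c^2}\Big),\qquad c=\frac{\sigma^2}{\sigma^2+\omega^2}. \tag{19}$$

*Proof:* By the proof of Theorem 5.1, the test reads
$$\|\operatorname{Im}(e^{j\phi}\zeta)\|_0<\gamma\|\operatorname{Im}\zeta\|_0$$
for all nonzero $\zeta=(c_0+jc_1t)e^{j\omega t}$. Use the density $2\sigma e^{2\sigma t}$, normalize $|\zeta|^2$ to have mean one, and let $m$ be the mean of $\zeta^2$. The test becomes
$$1-\operatorname{Re}(e^{2j\phi}m)<\gamma^2(1-\operatorname{Re}m).$$

In the orthonormal polynomial basis $\{1,\ 1+2\sigma t\}$, we have $m=a^\top Ba$ for a unit vector $a\in\mathbb C^2$, where
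$$B=\begin{bmatrix}b&b-b^2\\ b-b^2&b-2b^2+2b^3\end{bmatrix},\qquad b=\frac{\sigma}{\sigma+j\omega}.$$
The phase of $m$ is arbitrary. By the Takagi factorization, the maximum of $|m|$ is the larger singular value of $B$, which is therefore at most one.

Here $|\det B|=c^2$, and the squared Frobenius norm of $B$ is $4c-6c^2+4c^3$. The singular values $\mu\ge\mu_2$ therefore satisfy
$$\mu+\mu_2=2\sqrt{c(1-c+c^2)},\qquad\mu-\mu_2=2\sqrt c\,(1-c),\qquad(1-\mu^2)(1-\mu_2^2)=(1-c)^4. \tag{20}$$
This gives the stated $\mu$ and shows that $\mu<1$. The test is thus $\gamma^2-1>\mu|\gamma^2-e^{2j\phi}|$. Since $|\gamma^2-e^{2j\phi}|^2=(\gamma^2-1)^2+4\gamma^2\sin^2\phi$, this is (19). $\blacksquare$

For $\sigma\ll\omega$, the threshold is approximately $1+2\sigma|\sin\phi|/\omega$. For a lead of $30^\circ$ and $\sigma=\omega/10$, it is about $1.106$. By Theorem 3.1, reset banks approach the threshold with arbitrarily small harmonics.

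### 6.2. The cost of suppressing harmonics

Higher harmonics are usually treated as purely undesirable. When fast settling is required, removing them can be expensive.

**Theorem 6.2.** *Fix $\Omega$ and $\phi$ with $\sin\phi\ne0$. There are constants $C_1,C_2>0$ and a smooth waveform $Q$ with DF $Q_1\equiv e^{j\phi}$ such that, for all large $\sigma$:*

- *every loop with the ideal CgLp waveform has weak-signal gain at least $C_1\sigma^3$;*
- *$Q$ is achievable with weak-signal gain below $C_2\sigma^2$.*

*Proof:* By (20), $1-\mu_2^2\ge\mu-\mu_2=2\sqrt c\,(1-c)$. Hence
$$1-\mu^2\le\frac{(1-c)^3}{2\sqrt c}=O(\sigma^{-6}),$$
and the lower bound follows from (19).

For the upper bound, take a smooth, nonzero, $\pi$-periodic $\chi\ge0$ that vanishes near $\pi\mathbb Z$. Put $Q=\chi(\theta)(a_1\sin\theta+a_2\cos\theta)$. The $\chi$-weighted Gram matrix of sine and cosine is invertible, so $a_1,a_2$ can be chosen to give $Q_1=e^{j\phi}$.

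With $\vartheta=\omega t+\theta$, a tangent input is $w=p_1\sin\vartheta+(p_2+tp_3)\cos\vartheta$. It satisfies
$$\ddot w+\omega^2w=-2\omega p_3\sin\vartheta,\qquad\frac{\dot w-p_3\cos\vartheta}{\omega}=p_1\cos\vartheta-(p_2+tp_3)\sin\vartheta .$$
On the support of $\chi$, the quantity $|\sin\vartheta|$ is bounded below. There, these equations bound $p_3$, and then $p_1$ and $p_2+tp_3$, by $C(|w|+|\dot w|+|\ddot w|)$. Since $Q$ does not depend on $\omega$, it follows that
$$|\partial Q\,p|\le C(|w|+|\dot w|+|\ddot w|)$$
at all times, with $C$ independent of $\sigma$.

Let $\sigma\ge\omega_2$ and rescale time by $\sigma$. Then $w$ solves $(d^2/dt^2+\epsilon^2)^2w=0$ with $\epsilon\in[0,1]$. The squared weighted norms of $w,\dot w,\ddot w$ are quadratic forms in the four initial values and are continuous in $\epsilon$. The first is positive definite.

Compactness and undoing the scaling give $\|\dot w\|_0\le C\sigma\|w\|_0$ and $\|\ddot w\|_0\le C\sigma^2\|w\|_0$. Thus (b) holds with $\gamma=C_2\sigma^2$. $\blacksquare$

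### 6.3. Guidelines

For the specification considered here, the results suggest the following design rules.

- Check a target response with (10) before choosing an architecture. If it fails, no causal controller can produce it within the specification.
- When comparing designs with the same DF, weight the squared $n$th harmonic by $n^2$. By Theorem 5.2, this is the exact criterion in the limit of slow decay.
- Keep the weighted response smooth on the frequency scale $\sigma$. By (18), its slope must stay below $1/(2\sigma)$.
- Do not minimize harmonics unconditionally. At frequencies far below the required decay rate, doing so can greatly increase the amplification of weak signals.

## 7. Conclusions

For a nominal rational plant, a compact band and a linearly feasible weak-signal specification, we have characterized the smooth odd closed-loop HOSIDFs that causal controllers can produce. The limit is a $3\times3$ matrix inequality at each frequency and phase. Banks of zero-crossing reset controllers approach every response within it. In this setting, no other nonlinearity enlarges the set of responses available from reset control, up to arbitrarily small error.

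The result concerns the limit itself and does not provide a low-order design. We have not bounded the size of the bank, and we do not claim that a single element triggered by the error suffices. The gain bound is infinitesimal, and the range of amplitudes that count as weak may shrink as the approximation improves. Convergence is proved for sinusoidal inputs and an exact plant model. Finding the corresponding limits for a fixed number of resetting states, and for several sinusoids of comparable size, remains open.
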